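# A complexity dichotomy for recourse models with independent ambiguous blocks: best-case right-hand sides and worst-case costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage linear recourse models whose bounded random parameters form independent blocks, each with a partly known distribution. We treat the best-case expectation under an ambiguous right-hand side and the worst-case expectation under ambiguous second-stage costs. Independence makes both problems nonconvex. We show that one property of the ambiguity set decides their complexity: any two members must admit a coupling whose midpoint dominates some member in convex order. If it holds, then optimizing a smoothed objective one marginal at a time converges to the global optimal value. If it fails, then both problems are NP-hard to approximate. More precisely, for every fixed ambiguity set we determine the threshold for the additive error, relative to the Lipschitz constants of the model, that is attainable in randomized polynomial time, assuming NP ⊄ BPP. For ambiguous costs, a bounded integer first stage and mixed-integer recourse with bounded cost sensitivities, the same threshold governs polynomial-size mixed-integer reformulations, unless the polynomial hierarchy collapses. We apply the results to Wasserstein, relative-entropy, mean-MAD and mean-variance information.

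**Keywords:** Stochastic programming; Ambiguity; Independence; Convex order; Hardness of approximation

## 1. Introduction

A planner often holds separate data on separate sources of uncertainty, such as the demand in each region or the prices of each supplier. It is then natural to treat the sources as independent, and the distribution of each as only partly known. The resulting ambiguous recourse model optimizes over a set of product distributions. This set is generally not convex, so the duality arguments behind most of distributionally robust optimization are unavailable.

Postek, Romeijnders, den Hertog, and van der Vlerk (2019) avoid this difficulty through a special choice of information. For each scalar parameter they fix the support, the mean $\mu$, the mean absolute deviation (MAD) $d$, and the probability $\beta$ of being at least $\mu$. By Ben-Tal and Hochman (1972), the extremal distributions then do not depend on the decision. Postek et al. use the best case alongside the worst case to bound the value of distributional information. When $\beta$ is itself uncertain, their Remark 3 suggests alternating between the decisions and the individual marginals. This raises two questions. Which kinds of information lead to a tractable model? And when does alternation find the global optimum?

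Without independence, tractability and hardness results are available for moment sets (Bertsimas, Doan, Natarajan, & Teo, 2010) and Wasserstein balls (Hanasusanto & Kuhn, 2018). Jiang and Xie (2024) study the complexity of best-case models. With independence, Chaouach, Oomen, and Boskos (2023) consider products of Wasserstein balls. They obtain exact duality for separable losses and use a convex outer approximation otherwise. For identically distributed blocks, Kharitenko, Fochesato, Tsiamis, Schmid, and Lygeros (2025) construct a hierarchy of relaxations that converges for concave losses. These results concern particular ambiguity sets.

We answer both questions for *all* ambiguity sets on a cube of any dimension, in two models: the best case with an ambiguous right-hand side, and the worst case with ambiguous costs. The two answers coincide. Unless NP ⊆ BPP, the models can be solved to every fixed additive accuracy in randomized polynomial time exactly when blockwise optimality implies global optimality for smooth convex objectives. A decision-independent extremal distribution is sufficient for this, but not necessary.

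Several ingredients come from elsewhere. Averaging coupled random vectors, instead of mixing their laws, is the idea behind displacement convexity (McCann, 1997) and quantile formulations of worst-case risk (e.g., Gao, Li, Wang, & Zhang, 2026). In variational inference it has been used to optimize over product measures (Jiang, Chewi, & Pooladian, 2024) and to analyze coordinate methods (Arnese & Lacker, 2024; Lavenant & Zanella, 2024). Our reduction uses a polytope built from a two-prover game, in the tradition of Bellare and Rogaway (1995) and Brieden (2002). Characterizing tractability by a closure property is familiar from valued constraint satisfaction (Thapper & Živný, 2016).

For these two models, our contributions are

- a necessary and sufficient condition for tractability, which also characterizes the global optimality of alternation;
- an approximation algorithm and a matching NP-hardness bound for every fixed ambiguity set, with a mixed-integer counterpart for ambiguous costs;
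- a classification of common ambiguity sets, including sharp thresholds for uncertain $\beta$ and for known variance.

Section 2 treats continuous recourse and Section 3 mixed-integer recourse. Section 4 examines specific ambiguity sets. The longer proofs are in Appendix A.

## 2. Ambiguous continuous recourse models

Let $z=(z_1,\dots,z_n)$ consist of independent blocks. After scaling, $z_i$ takes values in $Z_i=[0,1]^{m_i}$, and we put $Z=\prod_iZ_i$. Components within a block may be dependent. Unmarked norms are $\ell_1$-norms.

An *ambiguity set* is a nonempty set of distributions on such a cube that is weakly closed and closed under mixtures. Given ambiguity sets $\mathcal P_i$, let $\mathcal P_z$ be the set of products $P_1\otimes\dots\otimes P_n$ with $P_i\in\mathcal P_i$. The total costs are

$$f(x,z)=c^\top x+\min_{y\ge0}\{q(z)^\top y: Wy=h(z)-Tx\},\qquad x\in X,\tag{1}$$

with $q$ and $h$ affine. In the *best-case model*, $q$ is constant and we seek

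$$\underline\eta_{\mathcal P}=\min_{x\in X}\underline G_{\mathcal P}(x),\qquad \underline G_{\mathcal P}(x)=\min_{P\in\mathcal P_z}\mathbb E_Pf(x,z).\tag{2}$$

In the *worst-case model*, $h$ is constant and we seek

$$\overline\eta_{\mathcal P}=\min_{x\in X}\overline G_{\mathcal P}(x),\qquad \overline G_{\mathcal P}(x)=\max_{P\in\mathcal P_z}\mathbb E_Pf(x,z).\tag{3}$$

In (2), $f$ is jointly convex. In (3), it is convex in $x$ and concave in $z$.

**Assumption 1.** The data are rational, $X$ is a nonempty polytope, and $f$ is finite on $X\times Z$. The input includes positive rationals $L_i$ such that

$$|f(x,z)-f(x,z')|\le\sum_iL_i\|z_i-z_i'\|,\qquad x\in X,\ z,z'\in Z.$$

We measure errors against $L=\sum_im_iL_i$, which bounds the oscillation of $f(x,\cdot)$. Expectations are continuous and linear in each marginal. Replacing an arbitrary family of marginals by its closed convex hull therefore changes neither model, so our definition of an ambiguity set loses no generality.

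### 2.1. Averages of distributions

A distribution $B$ *dominates* $R$ if $\mathbb E_Rg\le\mathbb E_Bg$ for every continuous convex $g$. By Strassen (1965), this holds if and only if there are $V\sim R$ and $V'\sim B$ with $\mathbb E[V'\mid V]=V$. We measure the failure of domination by

$$D(R,B)=\sup\{\mathbb E_Rg-\mathbb E_Bg:\ g\text{ convex and 1-Lipschitz}\};$$

see Gozlan, Roberto, Samson, and Tetali (2017). This quantity satisfies the triangle inequality and vanishes exactly when $B$ dominates $R$. It is at most the Kantorovich distance $\rho(R,B)$. Replacing one marginal at a time shows that, in model (2),

$$\mathbb E_{\otimes R_i}f(x,z)-\mathbb E_{\otimes B_i}f(x,z)\le\sum_iL_iD(R_i,B_i).\tag{4}$$

In model (3), the same holds for $-f$.

Let $\Delta_k$ be the probability simplex. A *$\lambda$-average* of $P^1,\dots,P^k$, for $\lambda\in\Delta_k$, is the law of $\sum_j\lambda_jV_j$ under any coupling with $V_j\sim P^j$. The $\lambda$-averages form a compact set $\mathcal A_\lambda(P^1,\dots,P^k)$.

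**Definition 1.** An ambiguity set $\mathcal P$ has the *midpoint property* if any two members have a $(\frac12,\frac12)$-average that dominates a member of $\mathcal P$.

We also want to know how far an intractable set must be enlarged to become tractable. We therefore allow a second, larger set.

**Definition 2.** The *averaging defect* of ambiguity sets $\mathcal P\subseteq\mathcal R$ is

$$\gamma(\mathcal P,\mathcal R)=\sup_{\substack{k\ge1,\ \lambda\in\Delta_k\\ P^1,\dots,P^k\in\mathcal P}}\ \ \min_{B\in\mathcal A_\lambda(P^1,\dots,P^k)}\ \ \min_{R\in\mathcal R}D(R,B).\tag{5}$$

**Lemma 1.** *$\mathcal P$ has the midpoint property if and only if $\gamma(\mathcal P,\mathcal P)=0$.*

**Proof.** The minima in (5) are attained, which gives the "if" part. For the converse, we first show by induction that any $2^r$ members have an equally weighted average that dominates a member.

Suppose the two halves have averages that dominate $R,R'\in\mathcal P$. Couple $V\sim R$ and $V'\sim R'$ as in Definition 1. By Strassen's theorem, we can generate the first half from $V$ so that its average has conditional mean $V$. Generate the second half from $V'$ in the same way, with independent randomness. The overall average has conditional mean $(V+V')/2$ given $(V,V')$, and Jensen's inequality completes the induction.

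For dyadic $\lambda$, apply this to a list containing $2^r\lambda_j$ copies of $P^j$, and let $V_j$ be a uniformly chosen one of the corresponding random vectors. The conditional mean of $\sum_j\lambda_jV_j$ given the whole list is the list average, so this sum also dominates a member. General $\lambda$ follow by compactness. □

### 2.2. The dichotomy

Call $P\in\mathcal P_z$ *blockwise optimal* for $g$ if $\mathbb E_Pg$ cannot be decreased by changing one marginal within its ambiguity set.

**Theorem 1.** *Fix an ambiguity set $\mathcal P$, shared by all blocks. The following are equivalent.*

*(i) $\mathcal P$ has the midpoint property.*

*(ii) For every $n$ and every continuously differentiable convex $g$, each blockwise optimal distribution minimizes $\mathbb E_Pg$ over $\mathcal P_z$.*

*If they hold, then for every fixed $\varepsilon>0$, models (2) and (3) under Assumption 1 can be solved within $\varepsilon L$ in randomized polynomial time. If they fail, then for some $\varepsilon>0$ it is NP-hard to approximate the optimal value of either model within $\varepsilon L$, even without first-stage variables.*

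**Proof.** Appendices A.1 and A.4 prove the equivalence. The complexity statements follow from Lemma 1 and Theorem 2 below, with $\mathcal R=\mathcal P$. □

### 2.3. Alternating optimization

Coordinate methods can stall at a kink even in deterministic convex problems. We therefore smooth the costs in model (2):

$$f_\varepsilon(x,z)=\min_{z'\in Z}\Big\{f(x,z')+\sum_i\frac{L_i}{2\varepsilon}\|z_i-z_i'\|_2^2\Big\}.\tag{6}$$

The *alternating method* starts with any $P\in\mathcal P_z$ and an $x$ minimizing $\mathbb E_Pf_\varepsilon(x,z)$. In each iteration it makes the best change of a single marginal and then reoptimizes $x$. An iteration thus consists of $n$ problems that are linear in one distribution, and one convex stochastic program.

**Proposition 1.** *Let Assumption 1 hold, let every $\mathcal P_i$ have the midpoint property, and let $0<\varepsilon\le1$. After $\lceil4n/\varepsilon^2\rceil$ iterations with exactly solved subproblems,*

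$$\mathbb E_Pf(x,z)\le\underline\eta_{\mathcal P}+\varepsilon L.$$

*In model (3), the same method applied to $-f(x,\cdot)$, with $x$ fixed, finds a distribution attaining $\overline G_{\mathcal P}(x)$ within $\varepsilon L$.*

**Proof.** See Appendix A.1. □

**Remark 1.** The iteration bound does not depend on the ambiguity sets or the block dimensions. The method never uses the couplings of Definition 1, which only need to exist.

### 2.4. The exact approximation threshold

Fix finitely many pairs of ambiguity sets, and let each block have one of these pairs $\mathcal P_i\subseteq\mathcal R_i$. Put

$$\Gamma=\sum_iL_i\,\gamma(\mathcal P_i,\mathcal R_i).$$

**Theorem 2.** *Let Assumption 1 hold and fix $\varepsilon\in(0,1)$.*

*(i) There is a randomized polynomial-time algorithm that, with probability at least $2/3$, returns $\hat x\in X$ and a number $\hat\eta$ such that*

$$\underline G_{\mathcal R}(\hat x)-(\Gamma+\varepsilon L)\le\hat\eta\le\underline\eta_{\mathcal P}\tag{7}$$

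*in model (2), and*

$$\overline G_{\mathcal P}(\hat x)\le\hat\eta\le\overline\eta_{\mathcal R}+(\Gamma+\varepsilon L)\tag{8}$$

*in model (3).*

*(ii) Suppose all blocks have the same pair, and $\gamma(\mathcal P,\mathcal R)>0$. Achieving either guarantee with $(1-\varepsilon)\Gamma$ in place of $\Gamma+\varepsilon L$ is NP-hard, even without first-stage variables.*

**Proof.** See Appendices A.2 and A.3. □

With $\mathcal R_i=\mathcal P_i$, the theorem identifies $\Gamma$ as the threshold for the additive error. With $\Gamma=0$, it gives a valid bound for the original sets that is, up to $\varepsilon L$, no more conservative than using the enlarged sets.

The algorithm replaces each marginal by a weighted average of finitely many candidates. For a fixed coupling, the objective in (2) is convex in the weights. The right coupling may depend on the weights, so the objective changes as we move. However, all these convex functions agree when each block puts its full weight on one candidate. A no-regret method can therefore compete with every such choice at once.

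**Remark 2.** The algorithm contains finite tables that depend on the ambiguity sets and on $\varepsilon$. Its running time is polynomial in the instance size when these are fixed. We do not claim polynomial dependence on $1/\varepsilon$.

## 3. Ambiguous mixed-integer recourse models

Integrality does not destroy concavity in the cost vector, so model (3) can be treated without a convex approximation of the recourse function. Write $q(z)=q_0+\sum_iQ_iz_i$, and allow some components of $y$ in (1) to be integer.

**Assumption 2.** The data are rational, $X$ is the nonempty set of integer points of a polytope, and $f$ is finite on $X\times Z$. The input includes positive rationals $L_i$ with $\|Q_i^\top y\|_\infty\le L_i$ for every $y$ that is feasible for some $x\in X$.

Even deterministic instances are now NP-hard. The relevant question is whether the three-level problem (3) reduces to one mixed-integer linear program (MILP) of polynomial size.

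**Theorem 3.** *Consider model (3) under Assumption 2, with fixed pairs as in Section 2.4 and fixed $\varepsilon\in(0,1)$.*

*(i) One can construct in randomized polynomial time a minimization MILP whose optimal value $\hat\eta$ and optimal first-stage decisions $\hat x$ satisfy (8) with probability at least $2/3$.*

*(ii) Suppose all blocks have the same pair, and $\gamma(\mathcal P,\mathcal R)>0$. If such a construction achieves $(1-\varepsilon)\Gamma$ in place of $\Gamma+\varepsilon L$, then the polynomial hierarchy collapses.*

**Proof.** See Appendices A.2 and A.3. □

## 4. Common ambiguity sets

A *least element* of $\mathcal P$ is a member dominated by all members. It is an extremal marginal in (2) and (3) for every instance and decision. A set with a least element $R$ has the midpoint property: take $V\sim R$ and generate both given members with conditional mean $V$. This covers the $(\mu,d,\beta)$ sets of Postek et al. (2019).

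### 4.1. Transport and relative-entropy balls

**Proposition 2.** *The following sets have the midpoint property whenever they are nonempty.*

*(i) The laws of all $V$ that can be coupled with $\hat V\sim\hat P$ so that $\mathbb E\,C(V,\hat V)\le r$, where $C$ is continuous and convex in its first argument.*

*(ii) The set $\{P:\mathrm{KL}(P\,\|\,\hat P)\le r\}$, where $\hat P$ has a log-concave density.*

**Proof.** For (i), couple both members to the same $\hat V$. By convexity of $C$, their midpoint is itself a member. For (ii), use the optimal quadratic-cost coupling. Relative entropy with respect to a log-concave density is convex along the resulting interpolation (McCann, 1997; Ambrosio, Gigli, & Savaré, 2008, Section 9.4). □

Part (i) includes Wasserstein balls of every finite order. These sets usually contain distributions with different means, and then have no least element. The situation is different when only scenario probabilities are ambiguous.

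**Proposition 3.** *An ambiguity set supported on a fixed finite set has the midpoint property if and only if it has a least element.*

**Proof.** Assume the midpoint property, and let $a>0$ bound the Euclidean distances between distinct scenarios from below. Given a continuous convex $g$ and $s\ge0$, let $P_s$ minimize the expectation of $g_s=\|\cdot\|_2^2+sg$. For any member $P$, the coupling $(V,V')$ of Definition 1 gives

$$\mathbb E_{P_s}g_s\le\mathbb E\,g_s\big(\tfrac{V+V'}2\big)\le\tfrac12\big(\mathbb E_{P_s}g_s+\mathbb E_Pg_s\big)-\tfrac14\mathbb E\|V-V'\|_2^2.$$

Hence $\mathbb E_Pg_s-\mathbb E_{P_s}g_s\ge\frac12a^2\,\mathrm{TV}(P,P_s)$, where TV is the total variation distance. Apply this with $P=P_{s'}$, exchange $s$ and $s'$, and add:

$$a^2\,\mathrm{TV}(P_s,P_{s'})\le|s-s'|\,(\max g-\min g)\,\mathrm{TV}(P_s,P_{s'}).$$

So $P_s$ is unique and locally constant in $s$, and therefore equals $P_0$. Letting $s\to\infty$ shows that $P_0$ minimizes the expectation of $g$. Since $P_0$ does not depend on $g$, it is a least element. □

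In particular, a relative-entropy ball of positive radius around a finitely supported distribution with at least two atoms makes both models NP-hard to approximate. A Wasserstein ball around the same distribution is tractable.

### 4.2. Mean-MAD information with uncertain β

Let $0\le a<\mu<b\le1$ and $d>0$, and assume the feasibility conditions

$$\frac d{2(b-\mu)}\le\beta_1\le\beta_2\le1-\frac d{2(\mu-a)}.$$

For $\kappa\in(0,1]$, let $\mathcal M_\kappa$ consist of the laws on $[a,b]$ with mean $\mu$, MAD in $[\kappa d,d]$, $P(z>\mu)\le\beta_2$, and $P(z\ge\mu)\ge\beta_1$.

**Proposition 4.** *In both models, $\mathcal M_1$ gives the same values as the union of the $(\mu,d,\beta)$ sets over $\beta\in[\beta_1,\beta_2]$. Moreover,*

$$\gamma(\mathcal M_1,\mathcal M_\kappa)=d\,\Big(\kappa-\frac1{1+\beta_2-\beta_1}\Big)^+.$$

**Proof.** See Appendix A.5. □

Thus every nondegenerate interval for $\beta$ makes both models NP-hard to approximate, and alternation can stop at a nonglobal solution. Tractable bounds return exactly when the MAD is allowed to shrink by the factor $1+\beta_2-\beta_1$, which is always below two.

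### 4.3. Mean-variance information

Let $0<\sigma^2\le(b-\mu)(\mu-a)$. Let $\mathcal V_\kappa$ consist of the laws on $[a,b]$ with mean $\mu$ and variance in $[\kappa\sigma^2,\sigma^2]$.

**Proposition 5.** *We have $\gamma(\mathcal V_1,\mathcal V_\kappa)=0$ if and only if*

$$\frac1\kappa\ge1+\frac12\ln\frac{(b-\mu)(\mu-a)}{\sigma^2}.$$

**Proof.** See Appendix A.5. □

## 5. Conclusion

For best-case right-hand sides and worst-case costs with independent bounded blocks, the midpoint property separates tractable from NP-hard ambiguity sets. It also determines when alternation is globally optimal for smooth convex objectives. When it fails, the averaging defect gives the exact limit of efficient additive approximation. We have not classified ambiguity in other positions, such as the technology matrix, or integer recourse with an ambiguous right-hand side.

## Appendix A. Proofs

### A.1. Proposition 1, and (i) ⇒ (ii) in Theorem 1

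Let $F(x,z)$ be continuous and jointly convex, with $\nabla_zF$ continuous. Let $(x^*,P^*)$ minimize $\mathbb E_PF(x,z)$ globally. Consider $P\in\mathcal P_z$ and an $x$ that is optimal for $P$. Let $\Delta$ be the optimality gap of $(x,P)$, and let $I_i$ be the largest decrease obtainable by changing marginal $i$.

Fix $\tau\in(0,1]$. By Lemma 1, there are couplings $(V_i,V_i^*)$ of $P_i$ and $P_i^*$ such that the law of $V_i+\tau(V_i^*-V_i)$ dominates some $R_i\in\mathcal P_i$. Take these pairs to be independent, and put

$$a_i=\mathbb E\big[\nabla_{z_i}F(x,V)^\top(V_i^*-V_i)\big].$$

For $s\in(0,1)$ and $x_s=x+s(x^*-x)$, convexity gives

$$\mathbb EF(x,V)-s\Delta\ \ge\ \mathbb EF\big(x_s,V+s(V^*-V)\big)\ \ge\ \mathbb EF(x_s,V)+s\,\mathbb E\big[\nabla_zF(x_s,V)^\top(V^*-V)\big].$$

Since $\mathbb EF(x_s,V)\ge\mathbb EF(x,V)$, dividing by $s$ and letting $s\downarrow0$ yields $\sum_ia_i\le-\Delta$.

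Let $r_i(\tau)$ be the largest first-order Taylor remainder of $F$ for a step $\tau(z_i'-z_i)$ in block $i$, over $z\in Z$ and $z'_i\in Z_i$. By domination, replacing $P_i$ by $R_i$ decreases the objective by at least $-\tau a_i-r_i(\tau)$. Hence

$$\sum_iI_i\ge\tau\Delta-\sum_ir_i(\tau).\tag{A.1}$$

Uniform continuity of the gradient gives $r_i(\tau)=o(\tau)$. If all $I_i$ vanish, then $\Delta=0$. This proves (i) ⇒ (ii).

Now take $F=f_\varepsilon$. It is continuous and jointly convex. Its gradient in $z$ is continuous because the minimizer in (6) is unique. The inequality $-|s|+s^2/(2\varepsilon)\ge-\varepsilon/2$ gives

$$f-\varepsilon L/2\le f_\varepsilon\le f\qquad\text{on }X\times Z.$$

Keeping the minimizer in (6) fixed shows that $r_i(\tau)\le\tau^2m_iL_i/(2\varepsilon)$. The oscillation of $f_\varepsilon(x,\cdot)$ on $Z$ is at most $L$, so $\Delta\le L$. If $\Delta>0$, take $\tau=\varepsilon\Delta/L$ in (A.1) to obtain

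$$\max_iI_i\ge\frac{\varepsilon\Delta^2}{2nL}.$$

Each iteration therefore increases $1/\Delta$ by at least $\varepsilon/(2nL)$. After $\lceil4n/\varepsilon^2\rceil$ iterations, $\Delta\le\varepsilon L/2$. Adding the smoothing error proves the first claim of Proposition 1. The second is the same argument for $-f$ with a single feasible $x$. □

### A.2. Theorems 2(i) and 3(i)

Fix a rational $\delta\in(0,\varepsilon/9]$, and write $\gamma_i=\gamma(\mathcal P_i,\mathcal R_i)$.

*Step 1: tables.* Choose $P_i^1,\dots,P_i^k\in\mathcal P_i$ forming a $\delta$-net for $\rho$, with a common $k\ge2$. Choose a finite rational set $E\subset\Delta_k$ such that each $\lambda\in\Delta_k$ has a nearest point $e(\lambda)\in E$ within distance $\delta/\max_im_i$.

For each $e\in E$, take a coupling of $P_i^1,\dots,P_i^k$ attaining the minimum in (5) for the weights $e$. Approximate it, within Kantorovich distance $\delta$ on $Z_i^k$, by a random vector $(V_{ie1},\dots,V_{iek})$ with finitely many rational values and dyadic probabilities. Then

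- the law of $V_{iej}$ is within $\delta$ of $P_i^j$;
- if $e=e(\lambda)$, the law $B$ of $\sum_j\lambda_jV_{iej}$ satisfies $D(R,B)\le\gamma_i+2\delta$ for some $R\in\mathcal R_i$.

These tables depend only on $\delta$ and the fixed pairs. Let the vectors be independent for different $(i,e)$. For $\mathbf e\in E^n$ and $\lambda\in\Delta_k^n$, put

$$z_i(\mathbf e,\lambda)=\sum_j\lambda_{ij}V_{ie_ij},\qquad\Psi(x,\mathbf e,\lambda)=\mathbb Ef\big(x,z(\mathbf e,\lambda)\big).$$

Write $\mathbf e(\lambda)=(e(\lambda_1),\dots,e(\lambda_n))$.

*Step 2: sampling.* Draw $S$ independent copies of the array $(V_{iej})$. They define scenarios $z^s(\mathbf e,\lambda)$ and a sample average $\hat\Psi$.

For fixed arguments, the integrand ranges over an interval of length at most $L$. It is $m_iL_i$-Lipschitz in $\lambda_i$. Under Assumption 1, Cramer's rule bounds both its Lipschitz constant in $x$ and the diameter of $X$ by $2^{\mathrm{poly}}$, where poly denotes a polynomial in the input size. Under Assumption 2, $|X|\le2^{\mathrm{poly}}$. In either case it suffices to control $2^{\mathrm{poly}}$ arguments.

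Hoeffding's inequality and a union bound give a polynomial $S$ for which $\sup|\hat\Psi-\Psi|\le\delta L$ with probability at least $2/3$. Assume this event. By Step 1, for each $P\in\mathcal P_z$ there is a vertex $\lambda^P$ of $\Delta_k^n$ such that

$$|\hat\Psi(x,\mathbf e,\lambda^P)-\mathbb E_Pf(x,z)|\le3\delta L\qquad\text{for all }x,\mathbf e.\tag{A.2}$$

By Step 1 and (4), for all $x$ and $\lambda$ we have, in the respective models,

$$\hat\Psi(x,\mathbf e(\lambda),\lambda)\ge\underline G_{\mathcal R}(x)-\Gamma-3\delta L,\qquad \hat\Psi(x,\mathbf e(\lambda),\lambda)\le\overline G_{\mathcal R}(x)+\Gamma+3\delta L.\tag{A.3}$$

*Step 3: updating the weights.* Start with uniform weights $\lambda^1$ and perform $J=\lceil\delta^{-2}\ln k\rceil$ rounds. In round $t$, put $\mathbf e^t=\mathbf e(\lambda^t)$ and solve the linear program $\min_x\hat\Psi(x,\mathbf e^t,\lambda^t)$ to obtain $x^t$. Define the convex function

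$$g_t(\lambda)=\begin{cases}\min_{x\in X}\hat\Psi(x,\mathbf e^t,\lambda)&\text{in model (2)},\\ -\hat\Psi(x^t,\mathbf e^t,\lambda)&\text{in model (3)}.\end{cases}$$

The linear program supplies an affine function $A_t\le g_t$ with equality at $\lambda^t$. In (2) it comes from an optimal dual solution. In (3) it comes from holding the optimal recourse decisions fixed.

Moving weight $s$ between two entries of $\lambda_i$ changes $g_t$ by at most $sm_iL_i$. All entries of $\lambda^t$ are positive, so the coefficients $a^t_{ij}$ of $A_t$ satisfy $|a^t_{ij}-a^t_{ij'}|\le m_iL_i$. Let $\ell^t_{ij}\in[0,1]$ be $(a^t_{ij}-\min_{j'}a^t_{ij'})/(m_iL_i)$, rounded down to a multiple of $\delta$. Update each block by

$$\lambda^{t+1}_{ij}\propto\lambda^t_{ij}(1-\delta\ell^t_{ij}).$$

For losses in $[0,1]$, the average loss of this rule exceeds that of any fixed index by at most $\delta+\ln k/(\delta J)\le2\delta$ (Arora, Hazan, & Kale, 2012, Theorem 2.1). Rounding adds at most $\delta$. Multiplying by $m_iL_i$ and summing over $i$ gives, for every vertex $\lambda^*$,

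$$\frac1J\sum_tg_t(\lambda^t)\le\frac1J\sum_tA_t(\lambda^*)+3\delta L\le\frac1J\sum_tg_t(\lambda^*)+3\delta L.\tag{A.4}$$

*Step 4: the output.* In model (2), let $\alpha=\min_tg_t(\lambda^t)$, and let $\hat x$ be the corresponding $x^t$. By (A.2) and (A.4), $\alpha\le\underline\eta_{\mathcal P}+6\delta L$. By (A.3), $\alpha\ge\underline G_{\mathcal R}(\hat x)-\Gamma-3\delta L$. Thus $\hat\eta=\alpha-6\delta L$ satisfies (7).

In model (3), let $\alpha=-J^{-1}\sum_tg_t(\lambda^t)$ and $\hat x=J^{-1}\sum_tx^t$. The choice of $x^t$ and (A.3) give $\alpha\le\overline\eta_{\mathcal R}+\Gamma+3\delta L$. Convexity in $x$, (A.2), and (A.4) give $\overline G_{\mathcal P}(\hat x)\le\alpha+6\delta L$. Thus $\hat\eta=\alpha+6\delta L$ satisfies (8). This proves Theorem 2(i).

*Step 5: integer variables.* Under Assumption 2, minimize

$$c^\top x+\max_{\lambda\text{ vertex}}\ \frac1{JS}\sum_{t,s}q\big(z^s(\mathbf e^t,\lambda)\big)^\top y^{ts}\tag{A.5}$$

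over $x\in X$, $\mathbf e^1,\dots,\mathbf e^J\in E^n$, and recourse decisions $y^{ts}$ feasible for $x$. To write this as a MILP, select $e_i^t$ by binary variables $b_{tie}$ with $\sum_eb_{tie}=1$. For all indices, impose

$$r_{tij}\ge\frac1S\sum_s(Q_iV^s_{iej})^\top y^{ts}-2m_iL_i(1-b_{tie}),\qquad u_i\ge\frac1J\sum_tr_{tij}.$$

Then minimize $c^\top x+(JS)^{-1}\sum_{t,s}q_0^\top y^{ts}+\sum_iu_i$. By Assumption 2, the constraints with $b_{tie}=0$ are redundant, so this represents (A.5).

Let $\alpha$ be the optimal value and $\hat x$ an optimal decision. By (A.2), $\overline G_{\mathcal P}(\hat x)\le\alpha+3\delta L$. For an upper bound, run Step 3 with every $x^t$ equal to a minimizer of $\overline G_{\mathcal R}$, using optimal mixed-integer recourse decisions. This gives a feasible point of (A.5). By the first inequality in (A.4) and by (A.3), its value is at most $\overline\eta_{\mathcal R}+\Gamma+6\delta L$. Adding the constant $3\delta L$ to the objective proves Theorem 3(i). □

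### A.3. Theorems 2(ii) and 3(ii)

An instance of Label Cover is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e=(u,w)$. A labeling satisfies $e$ if $\pi_e$ maps the label of $u$ to that of $w$. For every $s>0$ there are fixed finite label sets for which it is NP-hard to distinguish fully satisfiable instances from those in which at most a fraction $s$ of the edges can be satisfied (Arora, Lund, Motwani, Sudan, & Szegedy, 1998; Raz, 1998).

**Lemma A.1.** *Fix a rational $\lambda^*\in\Delta_k$ and $\delta>0$. Given a nonempty polytope $\Theta\subseteq\Delta_k^M$, represented as a linear image of a rational linear system, it is NP-hard to distinguish the following cases.*

*Yes: for some $\theta\in\Theta$, all of $\theta_1,\dots,\theta_M$ are unit vectors.*

*No: every $\theta\in\Theta$ satisfies $M^{-1}\sum_b\|\theta_b-\lambda^*\|\le\delta$.*

**Proof.** Start from Label Cover with $s=\delta^2/k$. Give each vertex $u$ a probability vector $\sigma_u$ on its labels. For each edge $e=(u,w)$, require $\sigma_w$ to be the image of $\sigma_u$ under $\pi_e$. If this linear system is infeasible, the instance is not satisfiable, and we output $\Theta=\{\lambda^*\}$.

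Otherwise, list the maps $\chi:\Sigma'\to\{1,\dots,k\}$ with multiplicities, so that the values of a uniformly chosen map are independent with law $\lambda^*$. This list has constant length. For each pair $b=(e,\chi)$ with $e=(u,w)$, put $\theta_{bj}=\sigma_w(\chi^{-1}(j))$. This defines $\Theta$. A satisfying labeling gives unit vectors.

For any feasible $\sigma$, drawing the labels independently satisfies $e$ with probability $\|\sigma_w\|_2^2$. In the negative case, the edge average of $\|\sigma_w\|_2^2$ is therefore at most $s$. Also,

$$\mathbb E_\chi\|\theta_b-\lambda^*\|_2^2=\sum_j\lambda_j^*(1-\lambda_j^*)\|\sigma_w\|_2^2\le\|\sigma_w\|_2^2.$$

By Cauchy–Schwarz, the average of $\|\theta_b-\lambda^*\|$ is at most $\sqrt{ks}=\delta$. □

**Lemma A.2.** *Let $P^1,\dots,P^k$ be distributions and $\mathcal R$ an ambiguity set on $[0,1]^m$, and let $\lambda^*\in\Delta_k$. Let $\gamma_0$ be the minimum of $D(R,B)$ over $R\in\mathcal R$ and $B\in\mathcal A_{\lambda^*}(P^1,\dots,P^k)$. For every $\delta>0$ and all sufficiently large $N$, there is a function $\phi(u,\theta)\ge0$ on $(\mathbb R^m)^N\times\Delta_k$ with the following properties.*

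*(a) It is the value of a rational linear minimization problem with $(u,\theta)$ in the right-hand side. It is $1/N$-Lipschitz in each $u_i$ and $m$-Lipschitz in $\theta$.*

*(b) If the $u_i$ are independent with law $P^j$ and $\theta$ is the $j$th unit vector, then $\mathbb E\phi(u,\theta)\le2\delta$.*

*(c) If the $u_i$ are independent with laws in $\mathcal R$, then $\mathbb E\phi(u,\lambda^*)\ge\gamma_0-2\delta$.*

**Proof.** Write $P_u$ for the empirical law of $u_1,\dots,u_N$. Suppose these are independent points of the cube, and let $\bar R$ be the equal mixture of their laws. Partition the cube into $K$ cells of diameter at most $\delta/2$. The frequency of a cell $C$ has mean $\bar R(C)$ and variance at most $\bar R(C)/N$. Hence, for large $N$ and regardless of the laws,

$$\mathbb E\rho(P_u,\bar R)\le\delta/2+m\sqrt{K/N}\le\delta.\tag{A.6}$$

For large $N$ we can also choose rational points $p_{j1},\dots,p_{jN}$ in the cube whose empirical law $\tilde P^j$ is within $\delta$ of $P^j$. Define

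$$\phi(u,\theta)=\min\ \frac1N\sum_i\|u_i-w_i\|,\qquad w_i=\sum_j\theta_j\sum_aS^j_{ia}p_{ja},$$

where the minimum is over doubly stochastic matrices $S^1,\dots,S^k$. This is a linear program in the matrices $\theta_jS^j$, whose row and column sums equal $\theta_j$. Holding the $S^j$ fixed gives the Lipschitz bounds, which proves (a).

For the $j$th unit vector, an optimal matching gives $\phi\le\rho(P_u,\tilde P^j)$. So (b) follows from (A.6).

For (c), take any feasible $w$ with $\theta=\lambda^*$. Draw $i$ uniformly, then draw $a_j$ from row $i$ of $S^j$, and put $V_j=p_{ja_j}$. Then $V_j\sim\tilde P^j$ and $\mathbb E[\sum_j\lambda_j^*V_j\mid i]=w_i$. Thus $P_w$ is dominated by a $\lambda^*$-average of the $\tilde P^j$. Coupling each $V_j$ optimally to $P^j$ shows that this average is within $\delta$ of a $\lambda^*$-average $B$ of the $P^j$. Since $\bar R\in\mathcal R$,

$$\gamma_0\le D(\bar R,B)\le\rho(\bar R,P_u)+\frac1N\sum_i\|u_i-w_i\|+\delta.$$

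Minimize over $w$, take expectations, and use (A.6). □

*The reduction.* Write $\gamma=\gamma(\mathcal P,\mathcal R)$ and fix a rational $\delta\in(0,\varepsilon\gamma/7]$. The double minimum in (5) is continuous in $\lambda$. We can therefore choose $P^j\in\mathcal P$ and a rational $\lambda^*$ with $\gamma_0\ge\gamma-\delta$. Fix $N$ and $\phi$ from Lemma A.2, and take $\Theta$ from Lemma A.1 with tolerance $\delta/m$.

Arrange $n=MN$ blocks in groups $z^1,\dots,z^M$ of size $N$, and define

$$g(z)=\min_{\theta\in\Theta}\frac1M\sum_b\phi(z^b,\theta_b).$$

This is a linear program of polynomial size with $z$ in its right-hand side. It satisfies Assumption 1 with $L_i=1/n$, so $\Gamma=\gamma$.

In the Yes case, give the blocks of each group the law selected by the corresponding unit vector. By (b), $\underline\eta_{\mathcal P}\le2\delta$. In the No case, (a) gives $g(z)\ge M^{-1}\sum_b\phi(z^b,\lambda^*)-\delta$. By (c), $\underline\eta_{\mathcal R}\ge\gamma-4\delta$.

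The strengthened version of (7) would yield $\hat\eta\le2\delta$ in the first case and $\hat\eta\ge\varepsilon\gamma-4\delta\ge3\delta$ in the second. Achieving it is therefore NP-hard.

By linear programming duality, $-g$ is the value of a minimization problem with $z$ in its costs. For this instance of (3), the strengthened version of (8) would yield $\hat\eta\ge-2\delta$ in the Yes case and $\hat\eta\le-3\delta$ in the No case. This proves Theorem 2(ii).

Every feasible dual solution defines an affine minorant of $g$ on the whole space. Since $g$ is globally $1/n$-Lipschitz, Assumption 2 holds with $X=\{0\}$ and $L_i=1/n$. Deciding whether a MILP has a solution of value at most $-3\delta$ is in NP. A construction as in Theorem 3(ii) would thus give a bounded-error randomized reduction from a coNP-hard problem to NP, so that coNP ⊆ AM. This collapses the polynomial hierarchy (Boppana, Håstad, & Zachos, 1987). □

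### A.4. (ii) ⇒ (i) in Theorem 1

Suppose the midpoint property fails for $P^1,P^2$. Apply Lemma A.2 with $\mathcal R=\mathcal P$ and $\lambda^*=(\frac12,\frac12)$, so that $\gamma_0>0$. Take $\delta=\gamma_0/30$ and $n=N$ with $m/\sqrt N\le\delta/2$.

Let $g_-(u)$ and $g_+(u)$ be the minima of $\phi(u,(1-s,s))-\gamma_0s$ over $s\in[0,\frac12]$ and $s\in[\frac12,1]$, respectively. Since $\phi$ is jointly convex, $\min(g_-,g_+)$ is convex and

$$\max\{g_-(u),g_+(u)\}\ge\phi(u,\lambda^*)-\gamma_0/2.$$

Mollifying the Lipschitz function $\min(g_-,g_+)$ gives a smooth convex $g$ within $\delta$ of it. Put $F(P)=\mathbb E_Pg$ and $F_\pm(P)=\mathbb E_Pg_\pm$.

Changing one block changes $g_\pm$ by at most $m/N$. The Efron–Stein inequality therefore gives $\mathbb E_P|g_\pm-F_\pm(P)|\le m/\sqrt N\le\delta/2$. With Lemma A.2(c), it follows that on $\mathcal P_z$,

$$|F-\min(F_-,F_+)|\le2\delta,\qquad\max(F_-,F_+)\ge\gamma_0/2-3\delta>\gamma_0/4.\tag{A.7}$$

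By Lemma A.2(b), $F_-\le2\delta$ at $(P^1)^{\otimes N}$ and $F_+\le2\delta-\gamma_0$ at $(P^2)^{\otimes N}$.

Let $P$ minimize $F$ on the nonempty compact set $\{F_-\le\gamma_0/4\}$. On this set, (A.7) gives $|F-F_-|\le2\delta$. Hence $F(P)\le4\delta$ and $F_-(P)\le6\delta$. After a change of one marginal, $F_-$ is at most $7\delta<\gamma_0/4$, so the distribution stays in the set. Thus $P$ is blockwise optimal. However, $g_-\ge-\gamma_0/2$, so

$$F(P)\ge-\gamma_0/2-2\delta>4\delta-\gamma_0\ge F\big((P^2)^{\otimes N}\big).$$

Hence $P$ is not globally optimal. □

### A.5. Propositions 4 and 5

Let $U$ be uniform on $(0,1)$, and write $\psi_P$ for the quantile function of $P$. The *comonotone average* is the law of $\sum_j\lambda_j\psi_{P^j}(U)$.

*Proof of Proposition 4.* For a law with mean $\mu$, put

$$\Lambda_P(\beta)=2\int_{1-\beta}^1(\psi_P(u)-\mu)\,du.$$

This concave function vanishes at $0$ and $1$. It bounds $2\mathbb E[(z-\mu)\mathbf 1_A]$ from above for every event $A$ of probability $\beta$. Its maximum is the MAD, attained throughout $[P(z>\mu),P(z\ge\mu)]$. Conditioning on whether $U>1-\beta$ shows that $P$ dominates the two-point law with parameters $(\mu,\Lambda_P(\beta),\beta)$.

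For $P\in\mathcal M_1$, the maximum $d$ is attained in $[\beta_1,\beta_2]$. So $P$ dominates a member of one of the $(\mu,d,\beta)$ sets. These sets are contained in $\mathcal M_1$, which proves the first claim.

Put $\kappa^*=1/(1+\beta_2-\beta_1)$. Let $\nu$ be the probability measure with density $2\kappa^*$ on $[\beta_1,\beta_2]$ and with masses $\kappa^*\beta_1$ at $\beta_1$ and $\kappa^*(1-\beta_2)$ at $\beta_2$. For $P\in\mathcal M_1$, the function $\Lambda_P$ lies above a tent with base $[0,1]$, height $d$, and apex in $[\beta_1,\beta_2]$. The $\nu$-integral of such a tent is $2\kappa^*$ times its area, which is $\kappa^*d$.

For a comonotone average $B$ of members of $\mathcal M_1$, we have $\Lambda_B=\sum_j\lambda_j\Lambda_{P^j}$. Hence $d':=\Lambda_B(\beta)\in[\kappa^*d,d]$ for some $\beta\in[\beta_1,\beta_2]$, and $B$ dominates the two-point law with parameters $(\mu,d',\beta)$. If $d'<\kappa d$, stretch this law about $\mu$ until its MAD is $\kappa d$. In either case we obtain a member of $\mathcal M_\kappa$ at Kantorovich distance at most $(\kappa d-d')^+$ from it. Thus $\gamma\le d(\kappa-\kappa^*)^+$.

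Conversely, take the two-point laws with parameters $(\mu,d,\beta_1)$ and $(\mu,d,\beta_2)$, and weights $\kappa^*(1-\beta_1)$ and $\kappa^*\beta_2$. The weighted sum of their tents equals $\kappa^*d$ on $[\beta_1,\beta_2]$ and is smaller elsewhere. Every average of them therefore has MAD at most $\kappa^*d$. The test function $|z-\mu|$ gives $\gamma\ge d(\kappa-\kappa^*)$. □

*Proof of Proposition 5.* Standardize so that $\mu=0$ and $\sigma=1$. Write the support as $[-e^{-s_1},e^{s_2}]$. Then $\ell=s_2-s_1\ge0$ is the logarithm in the statement.

Let $\varphi_s$ be the quantile function of the mean-zero law on $\{-e^{-s},e^s\}$. This law has variance one and mass $p_s=e^s/(e^s+e^{-s})$ at its lower atom. For any $\psi\in L^2(0,1)$ with integral zero,

$$\langle\varphi_s,\psi\rangle=(e^s+e^{-s})\int_{p_s}^1\psi.\tag{A.8}$$

In particular, $\langle\varphi_s,\varphi_{s'}\rangle=e^{-|s-s'|}$. Put

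$$w=\frac12\Big(\varphi_{s_1}+\int_{s_1}^{s_2}\varphi_s\,ds+\varphi_{s_2}\Big).$$

Integration gives $\langle\varphi_s,w\rangle=\min\{1,e^{s_2-s},e^{s-s_1}\}$, and hence $\langle w,w\rangle=1+\ell/2$.

Let $\psi$ be the quantile function of a member of $\mathcal V_1$. Cauchy–Schwarz, (A.8), and the support bounds give $\langle\varphi_s,\psi\rangle\le\langle\varphi_s,w\rangle$ for all $s$. Thus $\int_p^1(w-\psi)\ge0$ for all $p$, with equality at $p=0$. Since $\psi$ is nondecreasing, integration by parts yields $\langle\psi,w\rangle\ge\langle\psi,\psi\rangle=1$.

The inequality $\langle\psi,w\rangle\ge1$ passes to comonotone averages. Their variances therefore lie in $[(1+\ell/2)^{-1},1]$, which proves sufficiency.

For necessity, $w/(1+\ell/2)$ has squared norm $(1+\ell/2)^{-1}$ and is an $L^2$-limit of finite convex combinations of the $\varphi_s$ with $s\in[s_1,s_2]$. If $\kappa>(1+\ell/2)^{-1}$, some comonotone average of members of $\mathcal V_1$ thus has variance below $\kappa$. The comonotone coupling maximizes every pairwise covariance, so all other averages with these weights also have variance below $\kappa$. None of them dominates a member of $\mathcal V_\kappa$. The minima in (5) are attained, so $\gamma>0$. □
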